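\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}

\newcommand{\indep}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\tX}{\tilde{X}}
\newcommand{\tS}{\tilde{\Sigma}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Upper Bound for Random Measurement Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Blom, Klimovskaia, Magliacane and Mooij showed that four correlated
measurements are separated by a single latent node precisely when lowering one
of their variances makes three partial correlations vanish. The amount by which
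it is lowered bounds the variance of the measurement error. Their proof depends,
through a lemma of Silva et al., on the tetrad representation theorem. In this
work we give a direct proof. The separating node is the last node that affects
two of the measurements, and we verify this by varying two edge coefficients and
comparing terms in one bilinear identity.
\end{abstract}

\section{INTRODUCTION}

Causal discovery often has to work with noisy measurements of the variables of
interest. Noise destroys conditional independences, and correcting for it
requires some knowledge of its size. \citet[Theorem 1]{Blom2018} showed that one
causal pattern, in which a latent node $L$ separates four measurements
$\tX_1,\ldots,\tX_4$, can be recognized from their covariance matrix $\tS$. The
pattern then yields an upper bound for the error variance. The difficult step is
to deduce that $L$ exists from the \emph{tetrad constraints}
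\begin{equation}
\label{eq:tetrad}
\tS_{12}\tS_{34}=\tS_{13}\tS_{24}=\tS_{14}\tS_{23}.
\end{equation}

An example explains our approach to this step. Suppose that the first two
measurements come from instruments that respond to a quantity $L$, and that we
can turn up the sensitivity of each to $L$ without disturbing anything else. At
very high sensitivity both instruments report, up to scale, $L$ itself. If
\eqref{eq:tetrad} holds at every setting, it therefore holds for
$(L,L,\tX_3,\tX_4)$, where it says that $\tX_3$ and $\tX_4$ are uncorrelated
given $L$. We will see that every acyclic linear model with correlated
measurements contains a node with two such controls.

\citet{Blom2018} take the existence of $L$ from \citet{Silva2006}, whose argument
starts from the choke points supplied by the tetrad representation theorem
\citep{Spirtes2000}. The long original proof of that theorem was simplified by
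\citet{Shafer1993}, and again by \citet{Sullivant2008}, who factored the
covariance polynomials into irreducibles. \citet{Sullivant2010} derived it from
their trek separation criterion, which they proved with the Cauchy--Binet
formula, the Gessel--Viennot--Lindstr\"om lemma and Menger's theorem. Each of
these routes produces choke points, and a further argument is needed to obtain
one node that d-separates all six pairs. From this literature we keep the idea of
reading a tetrad constraint as a polynomial identity in the edge coefficients,
which \citet{SilvaScheines2005} also use to derive d-separations when the latent
structure is nonlinear. The calculation that links \eqref{eq:tetrad} to the error
bound is classical one-factor algebra \citep{Spearman1927}, and we follow
\citet{Blom2018} there.

Our contribution is the proof of Lemma~\ref{lem:node}, which names $L$ at the
outset and checks it by a short calculation. It replaces both the tetrad
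representation theorem and the argument about choke points, and it needs no
induction or case analysis.

\section{PRELIMINARIES}

Let $\mathcal{G}$ be the true underlying directed acyclic graph (DAG). It is
finite, and hidden confounders are included among its nodes. Every node $V$
satisfies
\begin{equation*}
V=\sum_{P\to V}\beta_{PV}P+E_V,
\end{equation*}
where the $E_V$ are independent centered Gaussian variables, and no node is
constant. Four distinct nodes $X_1,\ldots,X_4$ are measured with error. The
\emph{measurement} $\tX_i=X_i+M_i$ is a node with no children, with the single
parent $X_i$, and with noise $M_i$ of variance $m_i>0$. The rest of
$\mathcal{G}$ is arbitrary. We write $\tS_{ij}=\cov(\tX_i,\tX_j)$.

\begin{assumption}[Markov property and faithfulness]
\label{ass:common}
A conditional independence between disjoint sets of nodes holds if and only if
the corresponding d-separation holds in $\mathcal{G}$.
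\end{assumption}

\begin{assumption}[Tetrad faithfulness]
\label{ass:tetrad}
If \eqref{eq:tetrad} holds for the true parameters, then it continues to hold
when the edge coefficients are given any other values.\footnote{It makes no
difference whether the coefficient $1$ on $X_i\to\tX_i$ may vary too, since
changing it multiplies the three products in \eqref{eq:tetrad} by a common
factor.}
\end{assumption}

Assumption~\ref{ass:common} is a standing assumption of \citet{Blom2018}.
Assumption~\ref{ass:tetrad} is not listed there, but it enters with the lemma
that they quote, because the tetrad representation theorem concerns constraints
that hold for all parameter values. Section~\ref{sec:faith} shows that their
theorem is false without it. Both assumptions are in force until that section.

\paragraph{Total effects}
Let $a_i(V)$ be the sum, over all directed paths from $V$ to $\tX_i$, of the
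product of the edge coefficients, with $a_i(\tX_i)=1$. We say that $V$
\emph{affects} $\tX_i$ if $a_i(V)\neq0$. Solving the structural equations by
substitution gives
\begin{equation}
\label{eq:solution}
\tX_i=\sum_V a_i(V)E_V,
\end{equation}
an algebraic identity that is valid whatever the inputs $E_V$ are. Sorting the
paths by their first edge gives
\begin{equation}
\label{eq:child}
a_i(V)=\sum_{V\to C}\beta_{VC}\,a_i(C)\qquad (V\neq\tX_i).
\end{equation}

\paragraph{Conditioning on one node}
For a node $L$ that is not a measurement, we put $Z=L/\sqrt{\var(L)}$ and
$\lambda_i=\cov(\tX_i,Z)$. Then
$\cov(\tX_i,\tX_j\mid L)=\tS_{ij}-\lambda_i\lambda_j$. By
Assumption~\ref{ass:common}, $L$ d-separates every pair of measurements if and
only if
\begin{equation}
\label{eq:factor}
\tS_{ij}=\lambda_i\lambda_j\qquad\text{for all } i\neq j.
\end{equation}
Since $M_i$ is independent of $(X_i,L)$, we always have
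\begin{equation}
\label{eq:residual}
\tS_{ii}-\lambda_i^2=m_i+\var(X_i\mid L)\geq m_i>0.
\end{equation}

\paragraph{Graphs with hidden nodes}
A graph drawn on a subset $\boldsymbol{W}$ of the nodes stands for the
\emph{latent projection} of $\mathcal{G}$. For distinct $A,B\in\boldsymbol{W}$,
consider the paths of $\mathcal{G}$ between $A$ and $B$ with no interior node in
$\boldsymbol{W}$. The projection has an edge $A\to B$ if one of them is directed
from $A$ to $B$, and an edge $A\leftrightarrow B$ if one of them has the form
$A\leftarrow\cdots\leftarrow H\to\cdots\to B$. It is a standard fact that
$\mathcal{G}$ and its projection have the same d-separations among subsets of
$\boldsymbol{W}$ \citep{Verma1993,Richardson2023}. We use this only to read
Figure~\ref{fig:pattern}.

\section{SEPARATING NODE AND ERROR BOUND}
\label{sec:bound}

In this section we assume, as \citet{Blom2018} do, that $\tS_{ij}\neq0$ for all
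$i,j$. We first find the separating node, then describe the graph around it, and
finally prove the theorem and the bound.

\begin{lemma}
\label{lem:node}
If the tetrad constraints \eqref{eq:tetrad} hold, then some node $L$ that is not
a measurement satisfies \eqref{eq:factor}, and so d-separates every pair of
measurements.
\end{lemma}

\begin{proof}
Since $\tS_{12}\neq0$, equation \eqref{eq:solution} shows that some node affects
at least two measurements. Let $L$ be the last such node in a topological order.
It is not a measurement, because a measurement affects only itself. The claim is
symmetric in the indices, so we may suppose that $L$ affects $\tX_1$ and $\tX_2$.
By \eqref{eq:child}, for $i=1,2$ there is a child $C_i$ of $L$ that affects
$\tX_i$. As $C_i$ comes after $L$, it affects no other measurement. In particular
$C_1\neq C_2$.

Add $\delta_i$ to the coefficient of $L\to C_i$, for $i=1,2$. By acyclicity this
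leaves $L$ unchanged, so it has the same result as keeping the old coefficients
and adding $\delta_iL$ to the input $E_{C_i}$. By \eqref{eq:solution}, the
measurements become
\begin{equation*}
(\tX_1+sZ,\ \tX_2+tZ,\ \tX_3,\ \tX_4),
\end{equation*}
where $s=\delta_1a_1(C_1)\sqrt{\var(L)}$ and $t=\delta_2a_2(C_2)\sqrt{\var(L)}$
can be any real numbers. By Assumption~\ref{ass:tetrad} these variables still
satisfy the tetrad constraints. That is, for all $s$ and $t$,
\begin{equation*}
(\tS_{12}+s\lambda_2+t\lambda_1+st)\,\tS_{34}
=(\tS_{13}+s\lambda_3)(\tS_{24}+t\lambda_4)
=(\tS_{14}+s\lambda_4)(\tS_{23}+t\lambda_3).
\end{equation*}
The coefficients of $st$ give $\tS_{34}=\lambda_3\lambda_4$, so $\lambda_3$ and
$\lambda_4$ are nonzero. The coefficients of $s$ and of $t$ now give
\begin{equation*}
\lambda_2\lambda_3\lambda_4=\lambda_3\tS_{24}=\lambda_4\tS_{23},
\qquad
\lambda_1\lambda_3\lambda_4=\lambda_4\tS_{13}=\lambda_3\tS_{14},
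\end{equation*}
which is \eqref{eq:factor} for four more pairs. Finally, the constant terms give
$\tS_{12}=\tS_{13}\tS_{24}/\tS_{34}=\lambda_1\lambda_2$.
\end{proof}

The pattern of \citet[Figure 5]{Blom2018} is shown in Figure~\ref{fig:pattern}.
In words, $\mathcal{G}$ has the \emph{upper bound pattern with center $L$} if $L$
is not a measurement and, in the projection onto $L$, the $X_i$ and the $\tX_i$:
\begin{enumerate}
\item[(a)] no two of the nodes $X_i\neq L$ are adjacent;
\item[(b)] at most one $X_i$ is joined to $L$ by an edge with an arrowhead at $L$;
\item[(c)] every $X_i\neq L$ is adjacent to $L$.
\end{enumerate}
The center may itself be one of the $X_i$. In the original figure this
corresponds to a child of $L$ whose noise variable is absent.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[>=stealth,semithick,
  lat/.style={circle,draw,minimum size=8.5mm,inner sep=0pt},
  obs/.style={lat,fill=lightgray}]
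\node[obs] (Y1) at (-4.2,0) {$\tX_1$};
\node[lat] (X1) at (-2.5,0) {$X_1$};
\node[lat] (L) at (0,0) {$L$};
\foreach \i/\y in {2/1.1,3/0,4/-1.1}{
  \node[lat] (X\i) at (1.9,\y) {$X_{\i}$};
  \node[obs] (Y\i) at (3.6,\y) {$\tX_{\i}$};
  \draw[->] (L) -- (X\i);
  \draw[->] (X\i) -- (Y\i);}
\draw[->] (X1) -- (Y1);
\draw[->,dashed] (X1) to[bend left=35] (L);
\draw[->,dashed] (L) to[bend left=35] (X1);
\draw[<->,dashed] (X1) -- (L);
\end{tikzpicture}
\caption{The upper bound pattern, up to relabeling. The edges between $X_1$ and
$L$ form a nonempty acyclic selection of the dashed ones. Only the shaded nodes
are observed.}
\label{fig:pattern}
\end{figure}

As \citet{Blom2018} observe, the figure is a picture of the d-separations in
Lemma~\ref{lem:node}. We include the check for completeness.

\begin{lemma}
\label{lem:picture}
Let $L$ be a node that is not a measurement. Then $\mathcal{G}$ has the upper
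bound pattern with center $L$ if and only if $L$ d-separates every pair of
measurements.
\end{lemma}

\begin{proof}
We work in the projection, where the only edge at $\tX_i$ is $X_i\to\tX_i$. Under
(a) every path between two measurements passes through $L$, and under (b) $L$ is
not a collider on it. So $L$ blocks it. Conversely, an edge that violates (a), or
two edges that violate (b), extend to a path between two measurements that is
open given $L$. If (a) holds and (c) fails at $X_i$, then $\{X_i,\tX_i\}$ is a
connected component, which contradicts $\tS_{ij}\neq0$.
\end{proof}

We now define the adjusted partial correlations. Let $\tS(u)$ be $\tS$ with the
entry $\tS_{22}$ replaced by $\tS_{22}-u$. The Schur complement of this entry is
the $3\times3$ matrix
\begin{equation*}
S_{ik}(u)=\tS_{ik}-\frac{\tS_{i2}\tS_{2k}}{\tS_{22}-u},
\qquad i,k\in\{1,3,4\}.
\end{equation*}
The \emph{adjusted partial correlations}
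$\tilde\rho^{\,u}_{ik|2}=S_{ik}(u)/\sqrt{S_{ii}(u)S_{kk}(u)}$ are defined when
$\tS(u)$ is positive definite, that is, when $\tS_{22}-u>0$ and $S(u)$ is
positive definite. All three vanish exactly when $S(u)$ is
diagonal.\footnote{The condition is the same if one reads the partial
correlations off the inverse of the full $4\times4$ matrix $\tS(u)$, because the
$\{1,3,4\}$ block of that inverse is $S(u)^{-1}$.}

\begin{theorem}[\citealp{Blom2018}]
\label{thm:main}
Suppose that $\tS_{ij}\neq0$ for all $i,j$. Then $\mathcal{G}$ has the upper
bound pattern if and only if
$\tilde\rho^{\,u}_{13|2}=\tilde\rho^{\,u}_{14|2}=\tilde\rho^{\,u}_{34|2}=0$ for
some $u>0$.
\end{theorem}

\begin{proof}
Suppose that such a $u$ exists. For $\{i,k,l\}=\{1,3,4\}$, multiplying
$S_{ik}(u)=0$ by $\tS_{2l}$ gives
\begin{equation*}
\tS_{ik}\tS_{2l}=\frac{\tS_{12}\tS_{23}\tS_{24}}{\tS_{22}-u}.
\end{equation*}
The right side does not depend on $l$, so \eqref{eq:tetrad} holds.
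Lemmas~\ref{lem:node} and~\ref{lem:picture} give the pattern.

Conversely, suppose that $\mathcal{G}$ has the pattern with center $L$. Then
\eqref{eq:factor} holds by Lemma~\ref{lem:picture}, and so every $\lambda_i$ is
nonzero. For $i\neq k$ we get
$S_{ik}(u)=\lambda_i\lambda_k\bigl(1-\lambda_2^2/(\tS_{22}-u)\bigr)$. Hence
$S(u)$ is diagonal for exactly one value of $u$, namely
\begin{equation}
\label{eq:u}
u=\tS_{22}-\lambda_2^2=m_2+\var(X_2\mid L)>0.
\end{equation}
For this value $\tS_{22}-u=\lambda_2^2>0$, and
$S_{ii}(u)=\tS_{ii}-\lambda_i^2>0$ by \eqref{eq:residual}. So the three adjusted
partial correlations are defined, and they vanish.
\end{proof}

\begin{corollary}[\citealp{Blom2018}]
\label{cor:bound}
If the three adjusted partial correlations vanish at $u^*>0$, then $m_2\leq u^*$.
\end{corollary}

\begin{proof}
By Theorem~\ref{thm:main} the pattern is present, so $u^*$ is the value in
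\eqref{eq:u}.
\end{proof}

\section{TETRAD FAITHFULNESS}
\label{sec:faith}

In this section we show that Assumption~\ref{ass:tetrad} is not a cost of our
method. It is a special case of the rank faithfulness that is customary when
graphs are inferred from tetrads \citep[see][]{Spirtes2013}. For given noise
variances it excludes only a null set of edge coefficients, because the
differences in \eqref{eq:tetrad} are polynomials in these coefficients. Ordinary
faithfulness cannot take its place.

\begin{proposition}
\label{prop:example}
There is a model that satisfies Assumption~\ref{ass:common}, in which all
$\tS_{ij}$ are nonzero and the three adjusted partial correlations vanish at
$u=2$, but whose DAG does not have the upper bound pattern.
\end{proposition}

\begin{proof}
Let $\mathcal{G}$ consist of a complete DAG on $X_1,\ldots,X_4$ and the four
measurements, with
\begin{equation*}
X_k=\frac1k\sum_{j<k}X_j+E_k,\qquad \var(E_k)=1+\frac1k,\qquad m_k=1.
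\end{equation*}
The $X_k$ have variance $2$ and pairwise covariance $1$. Thus $\tS_{ii}=3$ and
$\tS_{ij}=1$ for $i\neq j$, so that $\tS_{22}-2=1$ and $S(2)=2I$. A center would
have to be one of the $X_k$, and the other three would violate (a).
Assumption~\ref{ass:common} is checked in the supplement.
\end{proof}

\begin{remark}
Assumption~\ref{ass:tetrad} was used only once, and only for the two edges
$L\to C_1$ and $L\to C_2$. The implication from the pattern to the vanishing
partial correlations and to \eqref{eq:u} needs no faithfulness of either kind.
\end{remark}

\section{CONCLUSION}

We proved the theorem of \citet{Blom2018} and its error bound without the tetrad
representation theorem. The key observation is that the last node to affect two
measurements can be added to each of them separately, by changing one edge
coefficient for each. The tetrad constraints then become a bilinear identity, and
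its coefficients say that this node separates all four measurements.

\appendix
\section*{SUPPLEMENT}

\section{Faithfulness of the model in Proposition~\ref{prop:example}}

The Markov property holds in every acyclic model with independent noise, so only
faithfulness needs proof. Independence of sets implies independence of their
members, and d-separation of sets is d-separation of their members. It therefore
suffices to consider two distinct nodes $A,B$ and a set $\boldsymbol{D}$ of other
nodes.

The eight variables have the same joint law as $X_i=F+N_i$ and $\tX_i=X_i+M_i$,
where $F$, the $N_i$ and the $M_i$ are independent standard Gaussian variables.
Here $F$ is an auxiliary variable and not a node of $\mathcal{G}$. Let $T$ be the
tree with edges $\{F,X_i\}$ and $\{X_i,\tX_i\}$. The inverse covariance matrix of
its nine vertices has entry $-1$ on the edges of $T$, and its other off-diagonal
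entries are $0$.

Suppose first that $\boldsymbol{D}$ meets the path from $A$ to $B$ in $T$. Then
it contains an $X_i$ with $\tX_i\in\{A,B\}$. This $X_i$ is a non-collider on
every path of $\mathcal{G}$ between $A$ and $B$, so $\boldsymbol{D}$ d-separates
them.

Otherwise, delete the rows and columns of $\boldsymbol{D}$ from the inverse
covariance matrix. The resulting positive definite matrix $K$ is the inverse of
the conditional covariance matrix given $\boldsymbol{D}$. For large $c$, the
matrix $Q=I-K/c$ has nonnegative entries and eigenvalues in $(0,1)$, so
$K^{-1}=c^{-1}\sum_{n\geq0}Q^n$. The entries of $Q$ along the path from $A$ to
$B$ are positive, and hence $\cov(A,B\mid\boldsymbol{D})>0$.

Thus $A\indep B\mid\boldsymbol{D}$ can occur only in the first case, where the
d-separation holds. \qed

\end{document}
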